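# Learning Large Maps from Long Signals: A Polynomial-Time Bicriteria Scheme for the (k, m)-Segment Mean

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A (k, m)-segment describes a trajectory by k constant-velocity pieces that lie on a map of m straight roads. Feldman, Sung and Rus introduced the problem of fitting one to n points in $\mathbb R^d$ by least squares. Their approximation scheme takes time exponential in m. We study the problem for arbitrary m, in the model where a piece may use any part of a road and consecutive pieces need not meet.

For every fixed ε > 0 we give a randomized polynomial-time algorithm whose cost is at most 1+ε times that of the best (k, m)-segment. It uses at most (1+ε)k pieces and

$$O\big(m(\log m+\varepsilon^{-2}\log(1/\varepsilon))\big)$$

roads, a number independent of n, k and d. The signal is read once. In fixed dimension the running time is also polynomial in 1/ε.

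The theorem extends to flats of any fixed dimension. In particular, for fixed ε it gives a (1+ε)-approximation for least-squares projective clustering with O(m log m) flats.

Some slack in both budgets is necessary. Extra roads are needed because the problem contains covering points by lines. Extra pieces are needed too: under the Exponential Time Hypothesis, no polynomial-time algorithm that keeps k pieces has a finite approximation ratio, even in the plane with m·polylog(n) roads.

**General Terms:** Algorithms, Theory

**Keywords:** Signal Clustering, Map Generation, Projective Clustering, Randomized Rounding, Coresets

## 1. INTRODUCTION

A long GPS trace is governed by two numbers:

1. The number k of stretches during which the velocity is roughly constant.
2. The number m of roads on which these stretches lie.

Feldman, Sung and Rus [13] combined the two into one optimization problem, the (k, m)-segment mean. A solution segments the trace, builds a map, and matches the trace to the map. They stated an approximation scheme for constant k and m, and proposed an EM heuristic for large m.

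The map of a city has thousands of roads, so large m is the case that map generation needs. We ask what can be guaranteed there in polynomial time, with no assumption on the noise or on the spacing of the roads.

The difficulty is that roads and breakpoints depend on each other. A road may be useless alone and valuable together with a second one, because the pair permits a different segmentation. We show that this interaction makes the problem very hard to approximate when the budget k is exact. We also show that εk spare pieces overcome it.

## 2. THE OPTIMIZATION PROBLEMS

Fix an integer j ≥ 0. A *map* is a set of j-dimensional affine subspaces, called flats. We seek a piecewise linear function of time with k pieces, each lying in one of m flats, that minimizes the sum of squared distances to the signal.

### 2.1 Signal Clustering

For j = 1 the flats are roads. Clipping each to its used portion gives m segments that contain the trajectory. This is the (k, m)-segment mean, with the condition on the image in [13, Definition 6.4] read as containment. The informal discussion in [13] also suggests a variant in which each piece traverses an entire road. We do not treat that variant.

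For j = 0 the pieces are constant and share m values. This is the (k, h)-segmentation problem of Gionis and Mannila [14], with h = m.

### 2.2 Projective Clustering

For k = n every point can be its own piece, so time plays no role. The task is then to choose m flats that minimize the sum of squared distances from the points to their nearest flats.

## 3. RELATED WORK

### 3.1 Line Simplification

Without a map constraint, dynamic programming finds the optimum [4]. Coresets for k-segments were introduced in [13] and improved by Rosman et al. [20]. They shrink the input, but leave the search over maps untouched.

### 3.2 Signal Clustering

The closest earlier result is Theorem 9.1 of [13], a (1+ε)-approximation in time $n^{O(m)}$, whose proof is deferred there. For j = 0, constant-factor approximations are given in [14].

Eisenstat, Mathieu and Schabanel [10] round a linear program for facility location with switching costs. They lose a logarithmic factor in the combined objective. Set-cover methods for subtrajectory clustering [3] control the number of patterns and their Fréchet radius, but have no budget on the number of pieces.

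### 3.3 Projective Clustering

The bicriteria algorithms of [11, 12] return a number of flats that grows with log n. For the maximum-distance objective, Agarwal and Procopiuc [2] use O(dm log m) cylinders and lose a constant factor in the radius. For j ≥ 1 we know of no earlier polynomial-time (1+ε)-approximation for least squares with O(m log m) flats in arbitrary dimension.

## 4. FRACTIONAL MAPS

We solve a linear program that may open roads and use pieces fractionally, in the manner of Lin and Vitter [18]. We then sample roads independently and fit the signal to them. The analysis has three parts.

**Covering time.** An independent sample need not contain the roads of any one segmentation in the fractional solution. However, a piece remains on its road when it is shortened, so it suffices to *cover* the time axis. Fractional covers by intervals can be rounded with no loss in expectation.

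**Repairing gaps.** Covering all n times adequately would take a factor log n more samples. We allow gaps and patch them with a rough solution. A random threshold ensures that the gaps form few runs, so the patches add few pieces.

**Finding the rough solution.** The sample itself supplies one. We prove this with ε-nets, as in geometric set cover [6]. A Gaussian projection to j+5 dimensions, used only in the analysis, removes the dependence on d.

## 5. OUR RESULTS

Constants may depend on j. We count arithmetic operations on real numbers, and treat a singular value decomposition as a polynomial-time primitive.

**A scheme for every m (Theorem 10.2).** With probability at least 1/2 we obtain cost at most (1+ε)·OPT, using at most (1+ε)k pieces and $O(m(\log m+\varepsilon^{-2}\log(1/\varepsilon)))$ flats. The algorithm uses:

- one pass, during which it stores $O(kd/\varepsilon^2)$ numbers;
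- $O(d+\log(k/\varepsilon))$ update time per point;
- $d\,(k\log n/\varepsilon)^{O(\min\{d^2,\varepsilon^{-2}\})}$ time and space after the pass.

**Projective clustering (Corollary 10.3).** The same number of flats gives a (1+ε)-approximation, in polynomial time for fixed j and ε.

**Lower bounds (Section 11).** Under the Exponential Time Hypothesis (ETH), the extra pieces cannot be avoided, even with $n^{1/(\log\log n)^{c}}$ times more roads, for some constant c. Replacing our factor log m by o(log m) would improve the best ratio we know of for covering points by lines.

## 6. PROBLEM STATEMENT

A *signal* is a sequence $P=(p_1,\dots,p_n)$ in $\mathbb R^d$. We write $[n]=\{1,\dots,n\}$ and assume $j<d$ and $1\le m\le k\le n$.

**DEFINITION 6.1 ((k, m)-SEGMENT).** A *piece* is a pair (I, h), where I is an interval of [n] and $h:\mathbb R\to\mathbb R^d$ is affine. Its cost is $\sum_{t\in I}\|p_t-h(t)\|^2$. It *runs on* a flat R if $h(\mathbb R)\subseteq R$.

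A *k-segment* f consists of at most k pieces whose intervals partition [n]. Their total cost is cost(P, f). A map *carries* f if every piece runs on one of its flats. A *(k, m)-segment* is a k-segment carried by a map of at most m flats. OPT is the least cost of a (k, m)-segment.

Pieces whose intervals merely cover [n] can be *trimmed* to a partition by shortening or deleting them. Trimming increases neither their number nor their total cost, and it needs no new flats or breakpoints.

**DEFINITION 6.2 (FRACTIONAL MAP).** Consider a finite set of pieces e, each with interval $I_e$, cost $c_e$, and a designated flat $R_e$ on which it runs. For weights $x_e\ge0$, put

$$x(R,t)=\sum_{e:\,R_e=R,\ t\in I_e}x_e .$$

A *fractional map* is a pair (x, y) such that, for all R and t,

$$\sum_R x(R,t)=1,\qquad x(R,t)\le y_R,\qquad \sum_R y_R=m,\qquad \sum_e x_e\le k. \tag{1}$$

Its cost is $\sum_e c_ex_e$.

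Every (k, m)-segment gives a fractional map of the same cost, after padding y if necessary.

**DEFINITION 6.3 (DRAW).** Let $\gamma_R$ and $\kappa_R$ be the fractions of $\sum c_ex_e$ and of $\sum x_e$ contributed by pieces with $R_e=R$. If the cost is zero, put γ = κ. Let $w_R=y_R+\gamma_R+\kappa_R$. A *draw* returns R with probability $w_R/(m+2)$. All draws are independent.

In Sections 7 and 8 we fix a signal, a fractional map and a number C. We assume that the fractional map has cost at most C, and that some k-segment has cost at most C. A map is *α-good* if it carries an αk-segment of cost at most αC.

## 7. A ROUGH APPROXIMATION

We use the ε-net theorem [15] in the following form. Fix a distribution, a family of ranges of VC-dimension v, and ρ ≤ 1/2. With probability at least 0.95, a sample of $O((v/\rho)\log(v/\rho))$ independent elements meets every range of probability at least ρ.

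**LEMMA 7.1.** *There is $N=O(m\log 2m)$ such that, with probability at least 0.9, a set S of N draws satisfies*

$$\sum_t \operatorname{dist}^2(p_t,S)\le 140\sqrt N\,C.$$

PROOF. Put $C_t=\sum_R x(R,t)\operatorname{dist}^2(p_t,R)$. Then $\sum_t C_t\le C$.

Let G be a $(j+5)\times d$ matrix of independent standard Gaussians, independent of S. Fix a point p and a flat R, and let u be the vector to p from its projection on R. Since u is orthogonal to the directions of R, the vector Gu is independent of their images. Hence $\operatorname{dist}^2(Gp,GR)$ is distributed as $\operatorname{dist}^2(p,R)\cdot X$, where X is chi-squared with five degrees of freedom. We have $\mathbb E X^2=35$ and $\mathbb E X^{-2}=1/3$.

Define, with 0/0 = 0,

$$a_t=2\sum_R x(R,t)\operatorname{dist}^2(Gp_t,GR),\qquad b_t=\max_{R\in S}\frac{\operatorname{dist}^2(p_t,R)}{\operatorname{dist}^2(Gp_t,GR)} .$$

Minkowski's inequality gives $\mathbb E a_t^2\le140C_t^2$. Bounding the maximum by a sum gives $\mathbb E b_t^2\le N/3$. By Cauchy–Schwarz, $\mathbb E[a_tb_t]\le7\sqrt N C_t$. So, with probability at least 0.95,

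$$\sum_t a_tb_t\le140\sqrt N C. \tag{2}$$

Now fix G and consider the ranges $\{R:\operatorname{dist}^2(q,GR)\le a\}$ for $q\in\mathbb R^{j+5}$ and $a\ge0$. The squared distance is a quadratic polynomial in q. Identify R with the coefficient vector of this polynomial. The ranges become halfspaces in a space whose dimension depends only on j, so their VC-dimension is constant.

By Markov's inequality, the range with $q=Gp_t$ and $a=a_t$ has mass at least 1/2 under $x(\cdot,t)$. Since $x(R,t)\le w_R$, a draw lands in it with probability at least 1/(2m+4). For suitable N, the set S meets all these ranges with probability at least 0.95. In that event $\operatorname{dist}^2(p_t,S)\le a_tb_t$ for every t.

Together with (2), this proves the stated inequality with probability at least 0.9. That inequality involves S alone. □

**THEOREM 7.2.** *With probability at least 0.9, the map S of Lemma 7.1 is 288N-good.*

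PROOF. Let f be a k-segment of cost at most C, and consider one of its pieces (I, h). The functions $t\mapsto\operatorname{dist}^2(h(t),R)$ for $R\in S$ are polynomials of degree at most two. Distinct ones cross at most twice, so their lower envelope has at most 2N−1 intervals.

On each of these intervals, replace h by its orthogonal projection onto the nearest flat. The result $f_0$ is a 2Nk-segment carried by S, and

$$\|p_t-f_0(t)\|\le 2\|p_t-f(t)\|+\operatorname{dist}(p_t,S).$$

By Lemma 7.1, its cost is at most $8C+280\sqrt NC\le288NC$. □

## 8. ROUNDING

We first show that two bounds that hold in expectation can be met together, at the price of three pieces. The proof uses the gasoline argument that Berger et al. [5] applied to budgeted matchings.

**LEMMA 8.1.** *Suppose that a distribution over finitely many segmentations, all carried by S, has expected number of pieces at most A and expected cost at most B. Then S carries an (A+3)-segment of cost at most B.*

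PROOF. Among distributions over these segmentations, minimize the expected cost subject to the bound A. A basic optimal solution uses at most two of them: $f_1$ with probability λ and $f_0$ with probability 1−λ. Let their numbers of pieces be $k_0\le k_1$ and their costs be $B_0,B_1$. If $k_0=k_1$ or $B_0\le B_1$, one of the two suffices.

Otherwise put $\mu=(B_0-B_1)/(k_1-k_0)>0$ and

$$a_t=\|p_t-f_1(t)\|^2-\|p_t-f_0(t)\|^2,$$

$$b_t=\mathbf 1[f_1\text{ starts a piece at }t]-\mathbf 1[f_0\text{ starts a piece at }t].$$

The numbers $a_t+\mu b_t$ sum to zero. Arrange them on a cycle and start just after a maximum prefix sum. Every partial sum from this start is nonpositive.

Along the way, the partial sums of $b_t$ go from 0 to $k_1-k_0$ in integer steps of size at most one. So on some initial arc they equal $i=\lceil\lambda(k_1-k_0)\rceil$. Use $f_1$ on this arc and $f_0$ elsewhere.

The cost is at most $B_0-\mu i\le(1-\lambda)B_0+\lambda B_1\le B$. There are $k_0+i\le A+1$ inherited starts of pieces, and at most two new ones at the ends of the arc. □

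The next theorem is the main step. The quality α of the rough map enters only through its logarithm, and n does not enter at all.

**THEOREM 8.2.** *Let $S_0$ be α-good, with α ≥ 1. Let $0<\eta\le1/10$ and $r=\lceil8\eta^{-2}\ln(60\alpha/\eta^2)\rceil$. Add r(m+2) draws to $S_0$. With probability at least 6/7, the resulting map carries a $((1+5\eta)k+3)$-segment of cost at most $(1+5\eta)C$.*

PROOF. Let $R_1,R_2,\dots$ be the draws, and let $N_R$ be the number of times R is drawn. For pieces with $x_e>0$, put

$$\hat x_e=\frac{x_eN_{R_e}}{r\,w_{R_e}} .$$

Then $\mathbb E\hat x_e=x_e$, and $\hat x$ is supported on pieces that run on drawn flats.

*Totals.* We have

$$\sum_e\hat x_e=\Big(\sum_ex_e\Big)\cdot\frac1r\sum_i\frac{\kappa_{R_i}}{w_{R_i}} .$$

The last sum has independent terms in [0,1] and mean r, so its variance is at most r. The same holds for the cost, with γ in place of κ. By Chebyshev's inequality,

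$$\sum_e\hat x_e\le(1+\eta)k\quad\text{and}\quad\sum_ec_e\hat x_e\le(1+\eta)C, \tag{3}$$

except with probability at most $2/(\eta^2r)<1/30$.

*Coverage.* The coverage of time t is

$$Z_t=\sum_{e:\,t\in I_e}\hat x_e=\frac1r\sum_i\frac{x(R_i,t)}{w_{R_i}} .$$

Let $Z_t^{(i)}\le Z_t$ be the same expression without the i-th draw. Then $rZ_t^{(i)}$ is a sum of independent terms in [0,1], with mean between $r(1-\eta/2)$ and r. Chernoff's bound gives

$$\Pr[Z_t^{(i)}<1-\eta]\le\delta,\qquad\text{where }\delta=e^{-\eta^2r/8}\le\frac{\eta^2}{60\alpha}. \tag{4}$$

Choose θ uniformly in $[1-2\eta,1-\eta]$, independently of the draws. Call t *bad* if $Z_t<\theta$. By (4), each time is bad with probability at most δ.

*Runs of bad times.* A maximal run of bad times starts at t ≥ 2 only if $Z_t<\theta\le Z_{t-1}$. Let $D_t$ be the total $\hat x$-weight of the pieces whose intervals end at t−1. Then $Z_{t-1}-Z_t\le D_t$. Given the draws, a run therefore starts at t with probability at most

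$$\frac{D_t}{\eta}\,\mathbf 1[Z_t<1-\eta].$$

Write $D_t=\sum_iD_{t,i}$, where $D_{t,i}\ge0$ depends only on the i-th draw. This term is independent of $Z_t^{(i)}$, so

$$\mathbb E\big[D_t\mathbf 1[Z_t<1-\eta]\big]\le\sum_i\mathbb E\big[D_{t,i}\mathbf 1[Z_t^{(i)}<1-\eta]\big]\le\delta\,\mathbb ED_t .$$

Each piece ends once, so $\sum_t\mathbb ED_t\le k$. Counting also t = 1, the expected number of runs is at most $\delta(1+k/\eta)$.

*Patches.* Let $f_0$ be an αk-segment of cost at most αC carried by $S_0$. Restrict its pieces to the bad runs, and call the resulting pieces patches. Each patch starts where a run starts, or at a bad time where $f_0$ starts a piece. The expected number of patches is thus at most

$$\delta(1+k/\eta+\alpha k)\le3\delta\alpha k/\eta\le\eta k/20 .$$

Their expected cost is at most $\delta\alpha C\le\eta C/20$. By Markov's inequality, except with probability 1/10 there are at most ηk patches, of total cost at most ηC.

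*An integral solution.* Fix an outcome in which these bounds and (3) hold. Such outcomes have probability at least 1 − 1/10 − 1/30 > 6/7.

The vector $\hat x/(1-2\eta)$ fractionally covers every time that is not bad. The incidence matrix between these times and the pieces has consecutive ones in each column. It is therefore totally unimodular, and its covering polyhedron is integral [21]. So there is a random integral cover of these times that contains each piece e with probability at most $\hat x_e/(1-2\eta)$.

Add the patches to this cover and trim. Since

$$\frac{1+\eta}{1-2\eta}+\eta\le1+5\eta,$$

the resulting random segmentation has at most $(1+5\eta)k$ pieces and cost at most $(1+5\eta)C$, both in expectation. Lemma 8.1 completes the proof. □

**COROLLARY 8.3.** *For $0<\eta\le1/10$ there is $L=O(m(\log m+\eta^{-2}\log(1/\eta)))$ such that, with probability at least 1/2, a map of L draws carries a $((1+5\eta)k+3)$-segment of cost at most $(1+5\eta)C$.*

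PROOF. Split the draws into three batches. The first is 288N-good by Theorem 7.2. Theorem 8.2 with accuracy 1/10 makes it 5-good, using $O(m\log2m)$ more draws. Then apply Theorem 8.2 with α = 5 and accuracy η. The total failure probability is at most 1/10 + 2/7 < 1/2. □

## 9. CORESET

To solve (1) efficiently we need few intervals and few flats. This section limits the intervals. Put K = 2k and let $0<\eta\le1/10$.

The first lemma is a version of the balanced-partition coreset of [20], built with a merging rule as in [1, 7]. We include the proof for completeness.

**LEMMA 9.1.** *In one pass, with $O(Kd/\eta^2)$ memory and $O(d+\log(K/\eta))$ time per point, we can compute an $O(K/\eta^2)$-segment g and a number Δ ≥ 0 such that every K-segment f satisfies*

$$|\operatorname{cost}(g,f)+\Delta-\operatorname{cost}(P,f)|\le4\eta\operatorname{cost}(P,f).$$

*Here g is viewed as the signal $(g(1),\dots,g(n))$.*

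PROOF. The *residual* of an interval is the cost of its least-squares affine fit. Let $H=K+\lceil K/\eta^2\rceil$. Each arriving point becomes a block. Whenever there are 2H+1 blocks, merge the two adjacent ones whose union has the least residual. Each block stores its endpoints and the sums of $p_t$, $tp_t$ and $\|p_t\|^2$. A heap stores the adjacent pairs.

Fix f. At a merge there are H disjoint adjacent pairs, and f is affine on the union of at least H−K of them. So the merged block has residual at most $\eta^2\operatorname{cost}(P,f)/K$. The same bound therefore holds for every final block.

Let g be the affine fit on each final block, and let $\Delta=\|P-g\|^2$. Then

$$\operatorname{cost}(P,f)-\operatorname{cost}(g,f)-\Delta=2\langle P-g,\,g-f\rangle .$$

Blocks on which f is affine contribute zero. Fewer than K blocks remain. On their union, $\|P-g\|\le\eta\sqrt{\operatorname{cost}(P,f)}$ and $\|g-f\|\le(1+\eta)\sqrt{\operatorname{cost}(P,f)}$. Apply Cauchy–Schwarz. □

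The best breakpoints for a given map may lie deep inside a block of g. We therefore refine the blocks by a grid. An interval or segmentation is *aligned* if its boundaries lie on the grid.

**LEMMA 9.2.** *There is an explicit grid of $O(K^5\eta^{-4}\log n)$ boundaries with the following property. If a map carries a K-segment f, it carries an aligned K-segment f′ with $\operatorname{cost}(g,f')\le(1+85\eta)\operatorname{cost}(g,f)$.*

PROOF. Let u be affine, and let J be an interval of a ≥ 2 times with midpoint $\bar t$. Put $E_J=\sum_{t\in J}\|u(t)\|^2$. Since $\sum_{t\in J}(t-\bar t)^2\ge a^3/16$, expanding u around $\bar t$ and applying Cauchy–Schwarz gives, for every t,

$$\|u(t)\|^2\le\Big(1+\frac{16(t-\bar t)^2}{a^2}\Big)\frac{E_J}{a}. \tag{5}$$

Hence extending J by at most ηa times on each side adds at most $34\eta E_J$. This also holds for a = 1, when nothing is added.

Put $\beta=\eta/K^4$. In a block of length ℓ, place boundaries:

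- at both ends;
- at all multiples of $\max\{1,\lfloor\eta\beta\ell\rfloor\}$ from its start;
- at all distances $\lfloor(1+\eta)^i\rfloor\le\ell$ from either end, for integers i ≥ 0.

This gives $O(K^4\eta^{-2}+\eta^{-1}\log n)$ boundaries per block.

The pieces of f cut a block into at most K parts. Let E be the cost of f on the block. Extend each part outward to the grid. Suppose that a part of length a touches an end of the block, or that $a\ge\beta\ell$. Then it grows by at most ηa on each side. These extensions add at most 34ηE in total.

Any other part is a whole piece of length less than βℓ, and its extension has length at most 3βℓ. If such a part exists, then $\ell>1/\beta$, so the longest part has length at least $\ell/K\ge2$. Replace the function of each such short piece by the function of the longest part. By (5), that function has squared error at most $17K^3E/\ell$ throughout the block. The short pieces now cost at most $K\cdot3\beta\ell\cdot17K^3E/\ell=51\eta E$.

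We have at most K aligned pieces that cover [n] and run on the original map. Trim them. □

## 10. (K, M)-SEGMENT MEAN

It remains to limit the flats. The next lemma combines standard tools: sampling for the mean [16], sampling that preserves projection costs [8], and Carathéodory's theorem. Enumerating small subsets for projective clustering appears in [9].

**LEMMA 10.1.** *Given ν points $q_i\in\mathbb R^d$ with weights $\omega_i>0$, we can list flats in time $d\,(\nu/\eta)^{O(\min\{d^2,\eta^{-2}\})}$ with the following property. For every subset Q of the points, some listed flat minimizes $\sum_{i\in Q}\omega_i\operatorname{dist}^2(q_i,\cdot)$ up to a factor 1+3η.*

PROOF. *Case d > 1/η.* Let $s=\lceil8(j+1)^2(3+\sqrt j)^2/\eta^2\rceil$. Choose s points, with repetition, and let z be their average. Choose s further points, and divide the weight of each by an integer in [ν]. List a best-fitting flat through z for these reweighted points. There are $\nu^{3s}$ choices.

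Fix Q and an optimal flat for it, which contains the weighted mean of Q. Let z average s independent points of Q, drawn in proportion to their weights. Translating the flat to pass through z multiplies its cost by 1+1/s in expectation. Fix z with factor at most 1+η, and make it the origin.

Put $v_i=\sqrt{\omega_i}\,q_i$ and $M=\sum_{i\in Q}v_iv_i^T$. For a j-dimensional subspace V, let $Y_V$ project onto $V^\perp$. The cost of V is $\phi(V)=\operatorname{tr}(Y_VM)$. Let $V^*$ be spanned by j top eigenvectors of M, and set

$$Y=Y_{V^*},\qquad D=\phi(V^*),\qquad T_1=M^{1/2}(I-Y),\qquad T=T_1+\sqrt D\,Y .$$

The vectors $u_i=T^+v_i$, where $T^+$ is the pseudoinverse, satisfy $v_i=Tu_i$ and $\sum\|u_i\|^2\le j+1$.

Let $n_i=\max\{1,\lceil\nu\|u_i\|^2/(j+1)\rceil\}$ and $\pi_i=n_i/\sum_ln_l$. Then $n_i\in[\nu]$ and $\pi_i\ge\|u_i\|^2/(2j+2)$. Estimate $\sum u_iu_i^T$ by averaging s independent terms $u_iu_i^T/\pi_i$ with $i\sim\pi$. The error matrix F has $\mathbb E\|F\|_F^2\le2(j+1)^2/s$. Fix an outcome with $\|F\|_F\le\eta/(6+2\sqrt j)$.

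The sampled cost of V is $\phi(V)+\operatorname{tr}(TY_VTF)$. One of its minimizers V is on our list, and it satisfies

$$\phi(V)-D\le\|T(Y_V-Y)T\|_F\,\|F\|_F .$$

Now

$$T(Y_V-Y)T=T_1Y_VT_1+\sqrt D\,(T_1Y_VY+YY_VT_1)-D\,Y(I-Y_V)Y .$$

Since $\|Y_VT_1\|_F^2\le\phi(V)$ and $D\le\phi(V)$, this matrix has Frobenius norm at most $(3+\sqrt j)\phi(V)$. Hence $\phi(V)-D\le\eta\phi(V)/2$, which gives $\phi(V)\le(1+\eta)D$. The total factor is $(1+\eta)^2\le1+3\eta$.

*Case d ≤ 1/η.* Let $s=(d+1)(d+2)/2$. List a best-fitting flat for each choice of at most s points, with their weights multiplied by integers between 0 and $\nu s/\eta^2$.

Fix Q. Put $v_i=\sqrt{\omega_i}(1,q_i)$, $M=\sum_{i\in Q}v_iv_i^T$ and $\tau_i=v_i^TM^+v_i\le1$, so that $v_iv_i^T\preceq\tau_iM$. Discard the points with $\tau_i<\eta/\nu$. This loses at most ηM.

By Carathéodory's theorem, the remaining sum equals $\sum\lambda_iv_iv_i^T$ over at most s remaining points, with $\lambda_i\ge0$. Each term is at most M, so $\lambda_i\le1/\tau_i\le\nu/\eta$. Round each $\lambda_i$ down to a multiple of η/s. The new sum lies between $(1-2\eta)M$ and M.

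The cost of any flat has the form tr(AM) with A positive semidefinite. So the flat listed for these multipliers is within a factor $1/(1-2\eta)\le1+3\eta$ of the optimum. □

For an aligned interval I, let $g_I$ be the least-squares affine fit to g on I, taken constant if |I| = 1. Let $\bar t$ and σ be the mean and standard deviation of the times in I. The *anchors* of I are the two points $q_I^\pm=g_I(\bar t\pm\sigma)$, each of weight |I|/2.

By orthogonality, the best piece on I that runs on R is the projection of $g_I$ onto R. Since $\operatorname{dist}^2(g_I(t),R)$ is quadratic in t, the cost of this piece is

$$\sum_{t\in I}\|g(t)-g_I(t)\|^2+\frac{|I|}2\Big(\operatorname{dist}^2(q_I^-,R)+\operatorname{dist}^2(q_I^+,R)\Big). \tag{6}$$

**Algorithm 1: LEARN-MAP(P, k, m, ε)**

1. Set η = ε/400. Compute g by Lemma 9.1, and the grid of Lemma 9.2.
2. Apply Lemma 10.1 to the anchors of all aligned intervals, obtaining a list 𝒞.
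3. For every aligned I and every R ∈ 𝒞, form the piece of cost (6).
4. If k < 6/ε, set S = 𝒞 and k′ = k.
5. Otherwise, find a cheapest fractional map over these pieces. Let S consist of L draws, with L as in Corollary 8.3, and set k′ = ⌊(1+ε)k⌋.
6. By dynamic programming, find the aligned k′-segment f carried by S that minimizes cost(g, f). Return f and the flats it uses.

**THEOREM 10.2.** *Fix j. For every signal P, all m ≤ k, and 0 < ε ≤ 1/2, Algorithm 1 returns a (1+ε)k-segment f carried by*

$$O\big(m(\log m+\varepsilon^{-2}\log(1/\varepsilon))\big)$$

*flats. With probability at least 1/2, $\operatorname{cost}(P,f)\le(1+\varepsilon)\mathrm{OPT}$. The algorithm meets the resource bounds of Section 5.*

PROOF. *Correctness.* Let $f^*$ be an optimal (k, m)-segment. Align it by Lemma 9.2. For each of its flats, apply Lemma 10.1 to the anchors of the pieces assigned to that flat. By (6), we obtain an aligned (k, m)-segment made of pieces from Step 3, whose cost on g is

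$$C\le(1+85\eta)(1+3\eta)\operatorname{cost}(g,f^*).$$

If k < 6/ε, Step 6 finds a solution of cost at most C, and it uses fewer than 6/ε flats.

Otherwise Corollary 8.3 applies to the signal g and this value of C. Moreover, $(1+5\eta)k+3\le(1+\varepsilon)k\le K$. So, with probability at least 1/2, the map S carries a k′-segment of cost at most $(1+5\eta)C$. After alignment by Lemma 9.2, it is among the solutions considered in Step 6.

In both cases $\operatorname{cost}(g,f)\le(1+85\eta)(1+5\eta)C$. Apply Lemma 9.1 to f and to $f^*$, and use Δ ≥ 0:

$$\operatorname{cost}(P,f)\le\frac{(1+85\eta)^2(1+3\eta)(1+5\eta)(1+4\eta)}{1-4\eta}\,\mathrm{OPT}\le e^{187\eta}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

*Running time.* Only Step 1 reads P. Sums of g over intervals have closed forms on each block. The number of anchors is polynomial in k, log n and 1/ε, and Lemma 10.1 bounds the time to build 𝒞.

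All times between consecutive grid boundaries give identical constraints in (1). The linear program therefore has size polynomial in |𝒞| and the grid size. Its matrix has entries 0 and ±1, so it can be solved in strongly polynomial time [22]. The dynamic program is polynomial in the same quantities. □

Repeating the sampling, and keeping the result that is cheapest on g, reduces the failure probability exponentially.

**COROLLARY 10.3.** *Fix j and 0 < ε ≤ 1/2. Given n points in $\mathbb R^d$ and any m, a randomized polynomial-time algorithm finds $O(m\log2m)$ flats of dimension j. With probability at least 1/2, their sum of squared distances to the points is at most 1+ε times that of the best m flats.*

PROOF. Order the points arbitrarily and take k = n. Then OPT is the projective clustering optimum. Any segmentation carried by S costs at least $\sum_t\operatorname{dist}^2(p_t,S)$. □

## 11. LOWER BOUNDS

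In this section d = 2 and j = 1.

### 11.1 Extra Pieces

We use a theorem of Manurangsi [19]. The *density* of a set of s vertices is its number of edges divided by $\binom s2$. Under ETH, there is a constant $c_0>0$ such that no polynomial-time algorithm, given s and a graph on ν vertices, distinguishes these two cases:

- the graph contains an s-clique;
- every set of s vertices has density at most $\nu^{-1/(\log\log\nu)^{c_0}}$.

**THEOREM 11.1.** *Assume ETH, and let $\beta=n^{1/(\log\log n)^{c_0+1}}$. No polynomial-time algorithm finds, for every signal with OPT = 0, a zero-cost k-segment carried by βm lines. Hence no finite approximation ratio is possible with these budgets. Under randomized ETH, the same holds for randomized algorithms.*

PROOF. Take a graph on [ν] with M edges. We may assume s ≥ 3 and $M\ge\binom s2$. Let o = (0,0). For each edge {u, v}, append to the signal the seven points

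$$o,\ o,\ o,\ (u,1),\ (u,0),\ (v,0),\ (v,1).$$

Put $m=s+2$ and $k=4M-\binom s2$.

Suppose there is an s-clique. Take the lines y = 0 and y = 1, and the line x = u for each clique vertex u. On the horizontal lines, every group of seven can be fitted exactly by four pieces, of lengths 3, 1, 2, 1. The group of a clique edge needs only three, of lengths 3, 2, 2. So OPT = 0.

Conversely, consider a zero-cost k-segment on βm lines. The piece containing the middle copy of o in a triple is constant or has length one. It therefore contains no point outside that triple, and no piece meets two of the quadruples.

No three consecutive points of a quadruple are collinear, so each quadruple meets at least two pieces. If it meets exactly two, it is split into two pairs, and both x = u and x = v belong to the map.

The budget k forces at least $\binom s2$ quadruples to be split in this way. So some set of at most $\beta m\le2\beta s$ vertices spans at least $\binom s2$ edges. By averaging, it has an s-element subset of density at least $1/(6\beta^2)$.

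Since $n\le4\nu^2$, this exceeds $\nu^{-1/(\log\log\nu)^{c_0}}$ on all large instances. Running the algorithm and checking its output would thus distinguish the two cases. □

Taking ε = 1/(2k) gives a further consequence under the same hypothesis. No algorithm polynomial in n and 1/ε can meet the cost and piece bounds of Theorem 10.2 with only m·polylog(n/ε) roads.

### 11.2 Extra Roads

When k = n, we have OPT = 0 exactly when m lines cover the points. An algorithm with a finite ratio and βm roads therefore gives a β-approximation for covering points by lines, by trying each m. That problem is APX-hard [17], so β cannot be arbitrarily close to 1 unless P = NP (or NP = RP, for randomized algorithms). The best ratio we know of for it is O(log m), obtained by the method of [6]. For fixed ε, Theorem 10.2 matches this ratio while also handling noise and time.

## 12. CONCLUSION

With εk spare pieces and a logarithmic factor more roads, the (k, m)-segment mean can be approximated within 1+ε in polynomial time, for every fixed ε and every m. The size of the learned map does not grow with the length of the signal, its dimension, or its number of pieces. Under ETH, the spare pieces are essential.

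The results are theoretical. The constants and exponents are large, and we report no experiments. We have not determined the best dependence on ε, or whether the factor log m is necessary. Our rounding relies on shortening pieces freely, so it does not give the same bounds for continuous walks, or for pieces that must traverse whole roads.

## 13. REFERENCES

[1] J. Acharya, I. Diakonikolas, C. Hegde, J. Li, and L. Schmidt. Fast and near-optimal algorithms for approximating distributions by histograms. In *PODS*, 2015.

[2] P. K. Agarwal and C. M. Procopiuc. Approximation algorithms for projective clustering. *J. Algorithms*, 46(2), 2003.

[3] H. A. Akitaya, F. Brüning, E. Chambers, and A. Driemel. Subtrajectory clustering: Finding set covers for set systems of subcurves. *Computing in Geometry and Topology*, 2023.

[4] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 4(6), 1961.

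[5] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Math. Programming*, 128, 2011.

[6] H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14, 1995.

[7] C. Buragohain, N. Shrivastava, and S. Suri. Space efficient streaming algorithms for the maximum error histogram. In *ICDE*, 2007.

[8] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

[9] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

[10] D. Eisenstat, C. Mathieu, and N. Schabanel. Facility location in evolving metrics. In *ICALP*, 2014.

[11] D. Feldman, A. Fiat, M. Sharir, and D. Segev. Bi-criteria linear-time approximations for generalized k-mean/median/center. In *SoCG*, 2007.

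[12] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

[13] D. Feldman, C. Sung, and D. Rus. The single pixel GPS: Learning big data signals from tiny coresets. In *ACM SIGSPATIAL GIS*, 2012.

[14] A. Gionis and H. Mannila. Finding recurrent sources in sequences. In *RECOMB*, 2003.

[15] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[16] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[17] V. S. A. Kumar, S. Arya, and H. Ramesh. Hardness of set cover with intersection 1. In *ICALP*, 2000.

[18] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *STOC*, 1992.

[19] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *STOC*, 2017.

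[20] G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, and D. Rus. Coresets for k-segmentation of streaming data. In *NIPS*, 2014.

[21] A. Schrijver. *Theory of Linear and Integer Programming*, Chapter 19. Wiley, 1986.

[22] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2), 1986.
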